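# Stability Region of Multi-Rate TDD Networks with Independent Fading: The Trade-off between Coupling and Precision to within One Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stability region of a time division duplex (TDD) cell shared by $N$ communications, each of which either ends at the base station or is relayed by it. The links fade independently, with possibly different distributions, over a common set of $M$ rates whose lowest element is zero. For all $N$ and $M$, we give an explicit linear description that ties the communications together by only $J$ constraints and approximates the region within the factor $\cos\frac{\pi}{2J+1}$. In the worst case, no convex description with $J$ additive coupling constraints does better than $\cos\frac{\pi}{2J+3}$. The number of such constraints needed for a relative error $\epsilon$ is therefore determined to within one, and is $\pi/\sqrt{8\epsilon}+O(1)$. Counting operations on real numbers at unit cost, we compute the load of an arrival vector within a factor $1+\epsilon$ in $\tilde O(NM\epsilon^{-1/2}+M\epsilon^{-1}+\epsilon^{-2})$ operations. For $M=3$, we decide membership in the exact region in $O(N\log^4N)$ operations.

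## I. Introduction

In a TDD cell, uplink and downlink transmissions compete for the same slots. Traffic between two users (UEs) needs both kinds of transmission, and it waits at the base station (BS) in between. The stability region of the cell consists of the arrival rates that some scheduler can carry without any queue growing indefinitely. To use this region for admission control, one needs a description that stays manageable with many users and many bit rates.

Ibrahim, Assaad, Sayrac and Ephremides [1] studied this question for $K$ relayed (UE2UE) and $U$ uplink (UE2BS) communications. Write $N=K+U$. They treat three rates for three users only. For many users they assume ON/OFF links and describe the region by $2^KN!$ points [1, Theorem 7]. For symmetric ON/OFF networks they obtain an additive $\epsilon$-approximation with $2^{K_0}N!/(N-K_0)!$ points, where $K_0$ grows like $\log(1/\epsilon)$ and depends on the channel [1, Theorem 10].

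General characterizations of stability are classical, both for ON/OFF channels [2] and for time-varying multi-hop networks [3]. Halabian, Lambadaris and Lung [4] give finite, exponentially large systems of inequalities for multi-rate channels. Soprano-Loto, Ayesta and Verloop [5] give a membership test for a single server through generalized flows. It allows correlated channels and is strongly polynomial in the number of joint channel states. For $n$ independent links that number is $M^n$.

For independent links, the strongest tools we know come from Border's theorem on auctions [6]. Alaei et al. [7] describe Border's polytope by a linear program of quadratic size. This yields an exact program of size $O(N^2M^2)$ for our region, so polynomial-time membership is already known. Cai, Daskalakis and Weinberg [8] test Border's inequalities by sorting; see also the one-dimensional test of [9]. These tests take as input the probability of serving each link in each of its states. They settle $M=2$, but for $M\ge3$ the arrival rates do not determine those probabilities.

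The contributions of this paper, all for the independent-fading model of Section II, are the following.

- For three rates and any number of heterogeneous users, we decide membership in the exact region in $O(N\log^4N)$ real operations (Theorem 3). This is less than the size of the program obtained from [7].
- For any number of rates, we approximate the region within the factor $\cos\frac{\pi}{2J+1}$ using $J$ coupling constraints (Theorem 5). Compared with [1, Theorem 10], the symmetry and ON/OFF assumptions are removed, the error is relative, and the size is $O(NM/\sqrt\epsilon)$ instead of order $N^{K_0}$.
- We prove that, in the worst case, this number of coupling constraints is optimal to within one among all convex descriptions with additive coupling (Theorem 6). We also show that lists of points cannot be so compact (Proposition 7).
- For any number of rates and fixed precision, we compute the load of the cell in a number of real operations nearly linear in $NM$ (Theorem 8).

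Our approximation replaces a concave function by a piecewise linear one. This idea and its $\epsilon^{-1/2}$ scale appear in the work of Magnanti and Stratila [10] and of Veldt, Benson and Kleinberg [11]. Their lower bounds count linear pieces, whereas ours does not restrict how the coupling constraints are constructed.

Section II presents the model. Section III treats three rates exactly, and Section IV gives the trade-off for any number of rates. Section V evaluates the bounds and Section VI concludes. The proofs are in the appendices.

## II. System Model

### A. System of queues

A UE2BS communication uses one link. A UE2UE communication uses an uplink, a queue at the BS and a downlink. There are thus $n=2K+U\le 2N$ links. Communication $i$ has i.i.d. arrivals of mean $\lambda_i$, independent of the channels. Each link $l$ of communication $i$ has demand $x_l=\lambda_i$.

In each slot the scheduler observes the queues and the current rates, and activates at most one link. That link transfers the smaller of its rate and its backlog.

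### B. Set of bit rates and channel probabilities

The rates are $r_1>\dots>r_M=0$, with $M\ge2$. The rate $R_l$ of link $l$ equals $r_m$ with probability $p_l^m>0$, independently across links and slots. This includes the Rayleigh fading scenarios of [1].

Let $\mathcal E$ be the set of pairs $e=(l,m)$ with $m<M$, and define

$$
a_{l,m}=\ln\frac{\mathbb P[R_l\le r_m]}{\mathbb P[R_l<r_m]}>0,\qquad g(u)=1-e^{-u}.
$$

For a vector $y$ and an index set $I$, we write $y(I)=\sum_{e\in I}y_e$.

### C. Stability region definition

A queue is stable if the distributions of its length over time form a tight family. The stability region $\mathcal R\subset\mathbb R_+^N$ is the closure of the set of $\lambda$ for which some policy makes all queues stable, including those at the BS. The *load* of $\lambda$ is

$$
\rho(\lambda)=\inf\{s>0:\lambda/s\in\mathcal R\}.
$$

Running times count arithmetic operations, comparisons and elementary functions of real numbers at unit cost. They are not bit complexities. The notation $\tilde O$ hides powers of $\log(NM/\epsilon)$.

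### D. Approach for computing the stability region

We start from a lemma that we do not claim as new. Part (ii) is the standard characterization [3], [4], and part (iii) is a convenient variant of Border's condition.

**Lemma 1.** *For $\lambda\ge0$, the following are equivalent.*

*(i) $\lambda\in\mathcal R$.*

*(ii) For every $w\in\mathbb R^n_+$, we have $w\cdot x\le h(w):=\mathbb E[\max_l w_lR_l]$.*

*(iii) There is $y\in\mathbb R_+^{\mathcal E}$ with $\sum_{m<M}r_my_{l,m}=x_l$ for all $l$, and $y(I)\le g(a(I))$ for all $I\subseteq\mathcal E$.*

*Proof.* See Appendix A.

We work with all policies and do not use the formulas of [1]. Those formulas give priorities to whole communications, and they do not always describe $\mathcal R$. For example, take $K=U=1$, $M=2$ and $r_1=1$, with ON probability $1/4$ on both uplinks and $1/2$ on the downlink.

In this example the time fraction $\alpha^*$ of [1, Theorem 6] equals $3/2$ and gives the impossible UE2UE rate $5/16$. If the fraction is restricted to $[0,1]$, a UE2UE rate of $1/4$ leaves only $1/8$ for the other user. However, the link priority order (relayed uplink, other uplink, downlink) offers the rates $(1/4,\,3/16,\,9/32)$. Hence $(1/4,\,3/16)\in\mathcal R$.

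## III. Three-Rate Scenario

### A. Scenario description

Let $M=3$, with $K$ and $U$ arbitrary. Normalize the rates to $(1,\beta,0)$, where $\beta\in(0,1)$ is any real number. Put $a_l=a_{l,1}$ and $b_l=a_{l,2}$. For a set $S$ of links, let

$$
A(S)=e^{-a(S)},\qquad B(S)=e^{-b(S)}.
$$

For $v>0$ and any sequence $\mathbf S=(S_0,S_1,\dots)$ of sets of links, put $v_0=v$ and $v_{t+1}=B(S_t)$. Define

$$
\Phi_{\mathbf S}(v)=\sum_{t\ge0}\beta^t\big[v_tA(S_t)+x(S_t)\big],\qquad G(v)=\sup_{\mathbf S}\Phi_{\mathbf S}(v).
$$

Each $\Phi_{\mathbf S}$ is an increasing affine function of $v$. Separating the first term gives

$$
G(v)=\max_S\big[vA(S)+x(S)+\beta G(B(S))\big].\tag{1}
$$

Finally, sort the links by nonincreasing value of $\kappa_l=x_l/(a_l+\beta b_l)$. For $0\le i\le n$, let $P_i$ be the set of the first $i$ links.

### B. Exact stability region

**Lemma 2.** *For $M=3$, we have $\lambda\in\mathcal R$ if and only if $G(1)\le1/(1-\beta)$. Moreover, there are a sequence*

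$$
S_0\subsetneq\dots\subsetneq S_T=S_{T+1}=\cdots
$$

*and integers $i_0\le i_1\le\cdots$ such that, with $v_0=1$, each tail $(S_t,S_{t+1},\dots)$ attains $G(v_t)$ and*

$$
P_{i_t}\subseteq S_t\subseteq P_{i_{t+1}}\qquad(t\ge0).\tag{2}
$$

*Proof.* See Appendix B.

Property (2) allows $G(1)$ to be computed in one sweep. The algorithm maintains a lower bound $\hat G$ on $G$, stored as a maximum of affine functions. The operation Update$(i,k)$ replaces $\hat G$ by

$$
v\mapsto\max\Big\{\hat G(v),\ \max_{P_i\subseteq S\subseteq P_k}\big[vA(S)+x(S)+\beta\hat G(B(S))\big]\Big\}.\tag{3}
$$

The updates follow the usual divide-and-conquer schedule for online dynamic programs.

**Algorithm 1.**

1. Set $\hat G=\max_{0\le i\le n}\Phi_{(P_i,P_i,\dots)}$.
2. Run Sweep$(0,n)$, where Sweep$(i,k)$ is defined as follows.
   - If $i=k$, run Update$(i,i)$.
   - Otherwise let $j=\lfloor(i+k)/2\rfloor$. Run Sweep$(j+1,k)$, then Update$(i,k)$, then Sweep$(i,j)$.
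3. Accept if $\hat G(1)\le1/(1-\beta)$.

**Theorem 3.** *For $M=3$, Algorithm 1 accepts exactly when $\lambda\in\mathcal R$. It can be implemented deterministically with $O(N\log^4N)$ real operations, uniformly in $\beta$, $\lambda$ and the channel probabilities. When it rejects, it also finds within this bound a linear inequality that is valid for $\mathcal R$ and violated by $\lambda$.*

*Proof.* See Appendix C.

## IV. Multi-Rate Scenario

We now allow any $M$. We measure the complexity of a description by the number of quantities through which the communications interact.

**Definition 4.** A set $\tilde{\mathcal R}\subseteq\mathbb R_+^N$ is *$J$-coupled* if there are convex sets $Z_i\subseteq\mathbb R_+\times\mathbb R^J$ and $\mathcal B\subseteq\mathbb R^J$ such that

$$
\tilde{\mathcal R}=\Big\{\lambda:\ \exists z_1,\dots,z_N\text{ with }(\lambda_i,z_i)\in Z_i\text{ for all }i\text{ and }\sum_iz_i\in\mathcal B\Big\}.
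$$

It has *precision* $\gamma\in(0,1]$ if $\gamma\tilde{\mathcal R}\subseteq\mathcal R\subseteq\tilde{\mathcal R}$.

Each communication may thus have any number of private variables and convex constraints, but only $J$ sums are shared. The sets $Z_i$ and $\mathcal B$ may depend on the whole network.

### A. Approximated stability region

For an angle $\Delta\in(0,\pi/2)$, let

$$
q_j=\frac{\cos\big((j+\frac12)\Delta\big)}{\cos(\Delta/2)}.\tag{4}
$$

Given $J\ge1$, take $\Delta=\pi/(2J+1)$ and define

$$
\theta_j=q_j^2,\qquad c_j=1-\theta_j+\theta_j\ln\theta_j,
$$

with $0\ln0=0$. Then $1=\theta_0>\theta_1>\dots>\theta_J=0$, and $c_j>0$ for $j\ge1$.

Let $\mathcal R_J$ be the set of $\lambda\ge0$ for which there is a vector $y$ satisfying

$$
\sum_{m<M}r_my_{l,m}=x_l\quad\text{for all }l,\qquad 0\le y_e\le a_e\quad\text{for all }e,\tag{5}
$$

$$
\sum_{e\in\mathcal E}(y_e-\theta_ja_e)^+\le c_j\qquad\text{for }j=1,\dots,J.\tag{6}
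$$

**Theorem 5.** *For every network of Section II and every $J\ge1$, the set $\mathcal R_J$ is $J$-coupled and is the projection of a linear system of size $O(NMJ)$. It satisfies*

$$
\cos\Big(\frac{\pi}{2J+1}\Big)\,\mathcal R_J\ \subseteq\ \mathcal R\ \subseteq\ \mathcal R_J .
$$

*Proof.* See Appendix D.

This also gives an additive guarantee of the kind used in [1]. Let $\gamma=\cos\frac{\pi}{2J+1}$. Every $\lambda\in\mathcal R$ has $\sum_i\lambda_i\le r_1$, so it lies within $\ell_1$ distance $(1-\gamma)r_1$ of the inner region $\gamma\mathcal R_J$.

### B. Precision versus complexity

**Theorem 6.** *Let $J\ge0$ and $\cos\frac{\pi}{2J+3}<\gamma\le1$. There is a network with $K=0$ and identical ON/OFF links for which no $J$-coupled set has precision $\gamma$.*

*Consequently, for $0<\epsilon<1$, the least $J$ such that every network of Section II has a $J$-coupled set of precision $1-\epsilon$ is $J_0(\epsilon)$ or $J_0(\epsilon)-1$, where*

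$$
J_0(\epsilon)=\left\lceil\frac{\pi}{2\arccos(1-\epsilon)}-\frac12\right\rceil=\frac{\pi}{\sqrt{8\epsilon}}+O(1).
$$

*Proof.* See Appendix E.

A better choice of corner points could not have given a description of size linear in $N$.

**Proposition 7.** *Let $K=0$, $M=2$ and $r_1=1$, and let every link be ON with probability $p$. Let $1\le k<N$ and $2k\epsilon<p^2(1-p)^{k-1}$. Suppose that $V\subset\mathcal R$ is finite, and that every $\lambda\in\mathcal R$ satisfies $\lambda\le v+\epsilon\mathbf 1$ for some $v\in\operatorname{conv}V$. Then $|V|\ge\binom Nk$.*

*Proof.* See Appendix F.

For fixed $p$, small $\epsilon$ and large enough $N$, one can take $k=(1-o(1))\ln\epsilon/\ln(1-p)$. The exponent $K_0$ of [1] is therefore asymptotically optimal for lists of points.

The small number of coupling constraints also leads to a fast algorithm.

**Theorem 8.** *For every network of Section II, every $\lambda\ge0$ and every $\epsilon\in(0,1)$, a number $\hat\rho$ with $\rho(\lambda)\le\hat\rho\le(1+\epsilon)\rho(\lambda)$ can be computed deterministically in*

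$$
\tilde O\big(NM\epsilon^{-1/2}+M\epsilon^{-1}+\epsilon^{-2}\big)
$$

*real operations.*

*Proof.* See Appendix G.

## V. Numerical Results

The table evaluates Theorems 5 and 6. Its entries do not depend on the number of users, their positions or the number of rates.

| Relative error $\epsilon$ | Coupling constraints that always suffice | Coupling constraints needed in the worst case |
|---|---|---|
| $10^{-1}$ | 3 | at least 2 |
| $10^{-2}$ | 11 | at least 10 |
| $10^{-3}$ | 35 | at least 34 |
| $10^{-4}$ | 111 | at least 110 |

For $J=3$, the pairs $(\theta_j,c_j)$ in (6) are approximately $(0.6431,\,0.0730)$, $(0.1981,\,0.4812)$ and $(0,\,1)$. The guaranteed precision is $\cos(\pi/7)\approx0.901$.

## VI. Conclusion

Under independent fading, the worst-case number of additive coupling constraints needed to approximate the stability region depends only on the precision, and we have determined it to within one. This gives a nearly linear approximation algorithm at fixed precision for any number of rates. With three rates, exact membership also takes nearly linear time in the unit-cost real model. We leave open the remaining gap of one constraint, and the existence of a nearly linear exact test for $M\ge4$.

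## Appendix

### A. Proof of Lemma 1

Call a subset of $\mathbb R^n_+$ *down-closed* if it contains every nonnegative vector below one of its points. By separation, a compact convex down-closed set is determined by its support function on $\mathbb R^n_+$.

**Step 1. Equivalence of (i) and (ii).** Consider the rules that choose one link, or none, at random as a function of the current rates. Let $\mathcal C$ be the set of their mean offered rate vectors. It is compact, convex and down-closed, and its support function is $h$. So (ii) says that $x\in\mathcal C$.

Let $x\in\mathcal C$ and $0<s<1$. In each slot, use the rule for $x$ with probability $s$, and choose a uniformly random link otherwise. Link $l$ is then offered i.i.d. service of mean greater than $sx_l$. Each communication is one queue or two queues in series, so Loynes' theorem [12] gives stability at $s\lambda$. Letting $s\to1$ proves (i).

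Conversely, suppose that the queues are stable. Their lengths divided by $t$ tend to zero in probability. Hence the traffic carried by link $l$ in $t$ slots, divided by $t$, tends to $x_l$ in probability. The $w$-weighted traffic in one slot is at most $\max_lw_lR_l$. The law of large numbers gives (ii), which is a closed condition.

**Step 2. Equivalence of (ii) and (iii).** The function $I\mapsto g(a(I))$ is nondecreasing and submodular, and vanishes at $\emptyset$. By Edmonds' greedy theorem [13], for $\omega\ge0$,

$$
\max\{\omega\cdot y:\ y\ge0,\ y(I)\le g(a(I))\ \forall I\}=\int_0^\infty g\big(a(\{e:\omega_e>\tau\})\big)\,d\tau .
$$

Take $\omega_{l,m}=w_lr_m$. For each $l$, the sum of $a_{l,m}$ over the $m$ with $w_lr_m>\tau$ telescopes to $-\ln\mathbb P[w_lR_l\le\tau]$. By independence, the integrand equals $\mathbb P[\max_lw_lR_l>\tau]$, so the integral equals $h(w)$.

The set of vectors $x\in\mathbb R_+^n$ that admit a $y$ as in (iii) is compact, convex and down-closed. We have just shown that its support function is $h$. It therefore equals $\mathcal C$. ∎

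### B. Proof of Lemma 2

We use the following monotonicity fact of Topkis [14].

**(M)** *Let $F$ and $F'$ be supermodular on an interval of sets, with $F'-F$ nondecreasing. Then each has a largest maximizer, and that of $F'$ contains that of $F$.*

Indeed, if $S$ maximizes $F$ and $S'$ maximizes $F'$, then

$$
F'(S\cup S')-F'(S')\ge F(S\cup S')-F(S')\ge F(S)-F(S\cap S')\ge0 .
$$

So $S\cup S'$ maximizes $F'$. The case $F=F'$ shows that largest maximizers exist.

**Step 1. A nested optimal sequence.** Let $F_v(S)$ be the bracket in (1). The function $z\mapsto G(e^{-z})$ is a supremum of convex functions, so it is convex. A convex function of $a(S)$, or of $b(S)$, is supermodular in $S$. Hence $F_v$ is supermodular. Let $\sigma(v)$ be its largest maximizer.

For $v'\le v$, the difference $F_{v'}-F_v=(v'-v)A$ is nondecreasing. By (M), $\sigma(v')\supseteq\sigma(v)$.

Put $v_0=1$, $S_t=\sigma(v_t)$ and $v_{t+1}=B(S_t)$. Since $v_1\le v_0$, induction shows that $v_t$ is nonincreasing and $S_t$ is nondecreasing. If $S_t=S_{t+1}$, then $v_{t+1}=v_{t+2}$, and the sets are constant from index $t$ on. Finally, $G$ is bounded on $(0,1]$ and $\beta<1$. Iterating (1) therefore shows that each tail attains $G(v_t)$.

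**Step 2. The stability criterion.** For this nested sequence, let

$$
w_l=(1-\beta)\sum_t\beta^t\,\mathbf 1\{l\in S_t\}.
$$

Thus $w_l=\beta^t$ if $l$ first appears in $S_t$, and $w_l=0$ if it never appears. With $S_{-1}=\emptyset$, the event $\max_lw_lR_l<\beta^t$ requires $R_l=0$ on $S_{t-1}$ and $R_l<1$ on $S_t\setminus S_{t-1}$. Its probability is $v_tA(S_t)$. It follows that

$$
h(w)-w\cdot x=(1-\beta)\sum_t\beta^t\big[1-v_tA(S_t)-x(S_t)\big]=1-(1-\beta)G(1).
$$

So $\lambda\in\mathcal R$ implies $G(1)\le1/(1-\beta)$.

Conversely, take any $w\in[0,1]^n$ and let $S(\tau)=\{l:w_l>\tau\}$. For $s\in(\beta,1]$, let $\mathbf S^s=(S(s\beta^t))_{t\ge0}$, and note that $S(s/\beta)=\emptyset$. Splitting $(0,1]$ into the intervals $(\beta^{t+1},\beta^t]$ gives

$$
\begin{aligned}
h(w)-w\cdot x&=\int_0^1\big[1-A(S(\tau))B(S(\tau/\beta))-x(S(\tau))\big]\,d\tau\\
&=\int_\beta^1\Big[\frac1{1-\beta}-\Phi_{\mathbf S^s}(1)\Big]\,ds .
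\end{aligned}
$$

This is nonnegative when $G(1)\le1/(1-\beta)$. By homogeneity and Lemma 1, $\lambda\in\mathcal R$.

**Step 3. Property (2).** The numbers $\eta_t=v_tA(S_t)$ are positive and nonincreasing. The sequence of Step 1 is optimal among all sequences, so changing $S_t$ alone cannot improve it.

Adding a link $l\notin S_t$ multiplies $\eta_t$ by $e^{-a_l}$ and $\eta_{t+1}$ by $e^{-b_l}$. Therefore

$$
x_l\le\eta_t(1-e^{-a_l})+\beta\eta_{t+1}(1-e^{-b_l})<(a_l+\beta b_l)\,\eta_t .
$$

Similarly, removing a link $l\in S_t$ shows that

$$
x_l\ge\eta_t(e^{a_l}-1)+\beta\eta_{t+1}(e^{b_l}-1)\ge(a_l+\beta b_l)\,\eta_{t+1}.
$$

Thus (2) holds with $i_t=|\{l:\kappa_l\ge\eta_t\}|$. ∎

### C. Proof of Theorem 3

Step 1 proves correctness. Steps 2 to 4 implement one update, and Step 5 counts the operations.

**Step 1. The sweep computes $G(1)$.** Initially $\hat G\le G$. By (1), the updates preserve this inequality, and they never decrease $\hat G$.

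Assign the *position* $i$ to Update$(i,i)$, and the position $\lfloor(i+k)/2\rfloor+\frac12$ to Update$(i,k)$ for $i<k$. The algorithm runs its updates in strictly decreasing order of position.

Take the sequence of Lemma 2. For $t<T$, let $[i,k]$ be the smallest interval of the recursion that contains both $i_t$ and $i_{t+1}$. Call its update $\nu_t$. The position of $\nu_t$ lies in $[i_t,i_{t+1}]$, and (2) gives $P_i\subseteq S_t\subseteq P_k$.

The positions of $\nu_0,\dots,\nu_{T-1}$ are thus nondecreasing. If those of $\nu_t$ and $\nu_{t+1}$ were equal, both would equal the integer $i_{t+1}$. Both intervals would then be singletons, so $i_t=i_{t+1}=i_{t+2}$ and $S_t=S_{t+1}$. This is impossible for $t<T$. Hence $\nu_{T-1},\dots,\nu_0$ are distinct and are run in this order.

By (2), $S_T\subseteq P_{i_{T+1}}\subseteq S_{T+1}=S_T$. So the constant tail is among the initial sequences, and $\hat G(v_T)=G(v_T)$ from the start. If $\hat G(v_{t+1})=G(v_{t+1})$ holds before $\nu_t$, then after $\nu_t$ we have

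$$
\hat G(v_t)\ge v_tA(S_t)+x(S_t)+\beta G(v_{t+1})=G(v_t).
$$

Backward induction gives $\hat G(1)=G(1)$ at the end. Correctness follows from Lemma 2.

**Step 2. Linearizing an update.** Suppose that $\hat G$ is a maximum of finitely many increasing affine functions and can be evaluated in $O(\log n)$ operations. Fix disjoint sets $P$ and $E$, with $a(P)$, $b(P)$ and $x(P)$ known. Consider

$$
\hat F_v(S)=vA(S)+x(S)+\beta\hat G(B(S)),\qquad P\subseteq S\subseteq P\cup E .
$$

We will construct one order of $E$ such that, for every $v>0$, some maximizer of $\hat F_v$ is the union of $P$ and a prefix of that order.

We linearize one convex term, as in [15]. The function $\psi(z)=\beta\hat G(e^{-z})$ is convex. For real $\theta$, let

$$
H_\theta(S)=x(S)-\theta a(S)+\psi(b(S)),
$$

and let $\Sigma(\theta)$ be its largest maximizer on the same interval. By (M), $\Sigma(\theta)$ is nonincreasing in $\theta$.

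Let $S^*$ maximize $\hat F_v$, and put $\theta=vA(S^*)$. Convexity of the exponential gives, for every $S$,

$$
\hat F_v(S)-\hat F_v(S^*)\ge H_\theta(S)-H_\theta(S^*).
$$

So $\Sigma(\theta)$ also maximizes $\hat F_v$. It is therefore enough to order $E$ so that every set $\Sigma(\theta)\setminus P$ is a prefix.

**Step 3. Computing one set $\Sigma=\Sigma(\theta)$.** Let $s$ be a subgradient of $\psi$ at $b(\Sigma)$, and put $\mu_l=x_l-\theta a_l+sb_l$. For $S'=P\cup\{l\in E:\mu_l\ge0\}$ we have

$$
0\ge H_\theta(S')-H_\theta(\Sigma)\ge\mu(S')-\mu(\Sigma)\ge0 .
$$

Thus $S'$ maximizes $H_\theta$, so $S'\subseteq\Sigma$. The equality $\mu(S')=\mu(\Sigma)$ then forces $S'=\Sigma$.

It follows that $\Sigma(\theta)\setminus P$ is a prefix of every order that sorts the keys

$$
\frac{x_l-\theta a_l}{b_l},\qquad l\in E,
$$

nonincreasingly. We find it by sorting and taking the longest prefix of maximum value. This costs $O(|E|\log n)$ operations.

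**Step 4. Constructing the order.** We use Cole's version [16] of Megiddo's parametric sorting. Its input is $k\ge2$ affine functions of $\theta$ and a predicate that remains true when $\theta$ decreases. With $O(\log k)$ evaluations of the predicate and $O(k\log k)$ other operations, it returns:

- values $-\infty\le\theta^-<\theta^+\le\infty$ such that the predicate is true at $\theta^-$ and false at $\theta^+$, whenever these are finite;
- one order that sorts the functions throughout $(\theta^-,\theta^+)$.

The case $|E|\le1$ is trivial. Otherwise, apply this procedure to the keys and to the predicate $|\Sigma(\theta)\setminus P|>|E|/2$. Put $\Sigma^\pm=\Sigma(\theta^\pm)$, with the conventions $\Sigma(\infty)=P$ and $\Sigma(-\infty)=P\cup E$. Then concatenate three blocks:

1. $\Sigma^+\setminus P$, ordered recursively with base set $P$;
2. $\Sigma^-\setminus\Sigma^+$, in the order returned by parametric sorting;
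3. $E\setminus\Sigma^-$, ordered recursively with base set $\Sigma^-$.

For $\theta\ge\theta^+$, the set $\Sigma(\theta)$ lies between $P$ and $\Sigma^+$, and it is the largest maximizer on that smaller interval. The first recursive call therefore covers it. In the same way, the second recursive call covers $\theta\le\theta^-$. For $\theta^-<\theta<\theta^+$, we have $\Sigma^+\subseteq\Sigma(\theta)\subseteq\Sigma^-$, and Step 3 shows that $\Sigma(\theta)$ meets the middle block in a prefix. So the order has the required property.

Both recursive blocks have size at most $|E|/2$. The work outside the recursive calls is $O(|E|\log^2n)$. The total is $O(|E|\log^3n)$.

**Step 5. Total cost and the violated inequality.** The initial affine functions are

$$
vA(P_i)+x(P_i)+\frac{\beta}{1-\beta}\big[A(P_i)B(P_i)+x(P_i)\big],
$$

and are obtained from cumulative sums. Apply Steps 2 to 4 with $P=P_i$ and $E=P_k\setminus P_i$. Then (3) amounts to computing $k-i+1$ increasing affine functions from the old $\hat G$ and inserting them.

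The intervals at each level of Sweep are disjoint, so $O(n\log n)$ functions are inserted in all. Their upper envelope supports insertion and evaluation in $O(\log n)$ operations each, by the online convex hull algorithm of [17] and point-line duality. Each level costs $O(n\log^3n)$, and the total is $O(n\log^4n)$.

With each inserted function, store its set $S$, represented by its update and its prefix length. Also store a pointer to the function that attained $\hat G(B(S))$. On rejection, following the pointers gives an eventually constant sequence with $\Phi_{\mathbf S}(1)>1/(1-\beta)$. The inequality $\Phi_{\mathbf S}(1)\le1/(1-\beta)$ is linear in $\lambda$, and it is valid on $\mathcal R$ by Lemma 2. Each update occurs at most once along the pointers. The coefficients therefore cost $O(n\log n)$ operations, with the base sets $P_i$ handled by cumulative sums. ∎

### D. Proof of Theorem 5

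**Step 1. Reduction to one variable.** Define $Z_i$ by imposing (5) on the links of communication $i$, and by requiring the $j$th coordinate of $z_i$ to be at least the contribution of these links to the $j$th sum in (6). With $\mathcal B=\{z:z_j\le c_j\text{ for all }j\}$, this shows that $\mathcal R_J$ is $J$-coupled. One auxiliary variable per positive part gives a linear system of size $O(NMJ)$.

Let $\ell_j(u)=\theta_ju+c_j$. We have

$$
\sum_e(y_e-\theta_ja_e)^+=\max_{I\subseteq\mathcal E}\big[y(I)-\theta_ja(I)\big].
$$

Since $\theta_0=1$ and $c_0=0$, the bounds $y_e\le a_e$ are the case $j=0$ of (6). Together with (6), they therefore say exactly that

$$
y(I)\le\min_{0\le j\le J}\ell_j(a(I))\qquad\text{for all }I\subseteq\mathcal E .
$$

Put $\delta=1/\cos\Delta-1$. By Lemma 1(iii), it suffices to prove

$$
g(u)\le\min_{0\le j\le J}\ell_j(u)\le(1+\delta)\,g(u)\qquad(u\ge0).\tag{7}
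$$

For $j<J$, the function $\ell_j$ is the tangent to the concave function $g$ at $u_j=-\ln\theta_j$. Also $\ell_J\equiv1$. This proves the first inequality.

**Step 2. An identity and an inequality.** For every angle $\varphi$,

$$
\cos^2\varphi+\cos^2(\varphi+\Delta)-2\cos\Delta\cos\varphi\cos(\varphi+\Delta)=\sin^2\Delta .
$$

Dividing by $\cos^2(\Delta/2)$ gives $q_{j-1}^2+q_j^2-2q_{j-1}q_j\cos\Delta=2(1-\cos\Delta)$. Equivalently,

$$
(q_{j-1}-q_j)^2=\Big(\frac1{\cos\Delta}-1\Big)\big(2-q_{j-1}^2-q_j^2\big).\tag{8}
$$

This holds for every $\Delta\in(0,\pi/2)$.

The two-point logarithmic Sobolev inequality [18, Theorem A.2] states the following. For $s,s'\ge0$, $0<t<1$ and $z=ts+(1-t)s'$,

$$
ts\ln s+(1-t)s'\ln s'-z\ln z\le\frac{t(1-t)}{L(t,1-t)}\big(\sqrt s-\sqrt{s'}\big)^2 .\tag{9}
$$

Here $L(t,t')=(t-t')/(\ln t-\ln t')$ is the logarithmic mean, with $L(t,t)=t$. It is at least the geometric mean, so the coefficient in (9) is at most $\sqrt{t(1-t)}\le\frac12$. With coefficient $\frac12$, the inequality also holds trivially for $t\in\{0,1\}$.

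**Step 3. The second inequality in (7).** Fix $1\le j\le J$, with the convention $u_J=\infty$. Put $\bar\theta=(\theta_{j-1}+\theta_j)/2$ and $\bar u=-\ln\bar\theta$.

First take a finite $u\in[\bar u,u_j]$, and write $z=e^{-u}=t\theta_{j-1}+(1-t)\theta_j$. By (9) and (8),

$$
\begin{aligned}
t\ell_{j-1}(u)+(1-t)\ell_j(u)-g(u)&=t\theta_{j-1}\ln\theta_{j-1}+(1-t)\theta_j\ln\theta_j-z\ln z\\
&\le\tfrac12(q_{j-1}-q_j)^2=\delta\,(1-\bar\theta)\le\delta\,g(u).
\end{aligned}
$$

So $\min\{\ell_{j-1}(u),\ell_j(u)\}\le(1+\delta)g(u)$ for these $u$.

At $\bar u$ the minimum is attained by $\ell_{j-1}$, because

$$
\ell_{j-1}(\bar u)-\ell_j(\bar u)=\int_{\theta_j}^{\theta_{j-1}}\ln\frac{\theta}{\bar\theta}\,d\theta\le\int_{\theta_j}^{\theta_{j-1}}\Big(\frac\theta{\bar\theta}-1\Big)d\theta=0 .
$$

The concave function $(1+\delta)g-\ell_{j-1}$ is thus nonnegative at $\bar u$. It is also nonnegative at $u_{j-1}$, and hence on $[u_{j-1},\bar u]$. As $j$ varies, the intervals considered cover $[0,\infty)$. This proves (7). ∎

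### E. Proof of Theorem 6

The proof uses the dimension count familiar from lower bounds on widths in approximation theory [19]. We construct $J+1$ independent perturbations of an arrival vector. Some combination of them must leave all $J$ shared sums unchanged.

**Step 1. The network.** Choose $0<\Delta<\pi/(2J+3)$ with $\cos\Delta<\gamma$. The numbers (4) then satisfy $1=q_0>q_1>\dots>q_{J+1}>0$.

Take $K=0$, $M=2$, $r_1=1$, and a common ON probability $p$. For $j=1,\dots,J+1$, create two groups $L_j$ and $L_j'$, each with

$$
n_j=\left\lceil\frac{\ln(q_j/q_{j-1})}{\ln(1-p)}\right\rceil
$$

users. Put $\hat q_0=1$ and

$$
\hat q_j=(1-p)^{n_1+\dots+n_j},\qquad f_j=1-\hat q_j^{\,2},\qquad d_j=(\hat q_{j-1}-\hat q_j)^2 .
$$

As $p\to0$, we have $\hat q_j\to q_j$. By (8) and $\cos\Delta<\gamma$, we can fix $p$ so small that

$$
d_j>\Big(\frac1\gamma-1\Big)(f_{j-1}+f_j)\qquad(1\le j\le J+1).\tag{10}
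$$

By Lemma 1(ii), the total rate of the first $j$ pairs of groups is at most $f_j$ throughout $\mathcal R$.

**Step 2. Two points of the region.** Fix an order within each group. Let $\lambda^+$ be the mean service vector of the rule that serves the first ON user in the order $L_1,L_1',L_2,L_2',\dots$. Define $\lambda^-$ in the same way from the order $L_1',L_1,L_2',L_2,\dots$. Both vectors belong to $\mathcal R$, by Step 1 of Appendix A.

The earlier group of pair $j$ receives total rate $\hat q_{j-1}^{\,2}-\hat q_{j-1}\hat q_j$. The later group receives $\hat q_{j-1}\hat q_j-\hat q_j^{\,2}$. The sum of these rates is $f_j-f_{j-1}$, and their difference is $d_j$.

**Step 3. A perturbation that preserves the shared sums.** Suppose that a $J$-coupled set $\tilde{\mathcal R}$ has precision $\gamma$. It contains $\lambda^\pm$, with witnesses $z_i^\pm$.

For $t\in[-1,1]^{J+1}$, put $s_i=t_j$ for $i\in L_j$ and $s_i=-t_j$ for $i\in L_j'$. Define

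$$
\big(\lambda_i(t),z_i(t)\big)=\frac{1+s_i}2\,(\lambda_i^+,z_i^+)+\frac{1-s_i}2\,(\lambda_i^-,z_i^-).
$$

By convexity, this point lies in $Z_i$, and $\sum_iz_i(0)\in\mathcal B$.

The expression $\sum_i\big(z_i(t)-z_i(0)\big)$ is linear in $t\in\mathbb R^{J+1}$ and takes values in $\mathbb R^J$. So it vanishes at some $t$ with $\max_j|t_j|=1$. For this $t$, both $\lambda(t)$ and $\lambda(-t)$ belong to $\tilde{\mathcal R}$. Hence $\gamma\lambda(\pm t)\in\mathcal R$.

**Step 4. The contradiction.** Let $e_j=\sum_{k\le j}t_kd_k$, with $e_0=0$. By Step 2, the first $j$ pairs have total rate $f_j\pm e_j$ under $\lambda(\pm t)$. Therefore $\gamma(f_j+|e_j|)\le f_j$ for every $j$. For an index with $|t_j|=1$, we obtain

$$
d_j=|e_j-e_{j-1}|\le\Big(\frac1\gamma-1\Big)(f_{j-1}+f_j).
$$

This contradicts (10) and proves the first assertion.

By definition, $J_0(\epsilon)$ is the least $J\ge1$ with $\cos\frac{\pi}{2J+1}\ge1-\epsilon$, so it suffices by Theorem 5. If $J$ suffices for all networks, the first assertion gives $\cos\frac{\pi}{2J+3}\ge1-\epsilon$, that is, $J+1\ge J_0(\epsilon)$. The asymptotic formula follows from $\arccos(1-\epsilon)=\sqrt{2\epsilon}\,(1+O(\epsilon))$. ∎

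### F. Proof of Proposition 7

Let $f(k)=1-(1-p)^k$. For every set $S$ of users, the maximum of $\lambda(S)$ on $\mathcal R$ is $f(|S|)$. So for each $k$-element set $S$, some $v\in V$ satisfies $v(S)\ge f(k)-k\epsilon$.

Suppose that the same $v$ does this for two different $k$-element sets $S$ and $S'$. By concavity of $f$,

$$
\begin{aligned}
2f(k)-2k\epsilon&\le v(S\cup S')+v(S\cap S')\\
&\le f(k+1)+f(k-1)=2f(k)-p^2(1-p)^{k-1}.
\end{aligned}
$$

This contradicts the assumption on $\epsilon$. Hence the $\binom Nk$ sets require distinct points. ∎

### G. Proof of Theorem 8

Assume $\lambda\ne0$. Put $\delta=\epsilon/14$ and choose $J=O(\epsilon^{-1/2})$ with $\cos\frac\pi{2J+1}\ge\frac1{1+\delta}$. Steps 1 to 3 build a test that correctly reports either $\rho(\lambda)>1$ or $\rho(\lambda)\le(1+\delta)^3$. Step 4 applies bisection.

**Step 1. A dual problem in $J$ variables.** Let $Y$ be the polytope (5). It is empty exactly when $x_l>\sum_mr_ma_{l,m}$ for some $l$, and then $\rho(\lambda)>1$ by Theorem 5. Otherwise, on the simplex $\Xi=\{\xi\in\mathbb R_+^J:\sum_j\xi_j\le1\}$, define

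$$
D(\xi)=\min_{y\in Y}\sum_j\xi_j\phi_j(y),\qquad\text{where}\quad\phi_j(y)=\frac1{c_j}\sum_e(y_e-\theta_ja_e)^+ .
$$

The function $D$ is concave and nonnegative. By the minimax theorem,

$$
\eta:=\max_{\xi\in\Xi}D(\xi)=\min_{y\in Y}\max_j\phi_j(y).
$$

**Step 2. Evaluating $D$.** The minimization separates over the links. On the segment $[\theta_ja_{l,m},\theta_{j-1}a_{l,m}]$, the cost of $y_{l,m}$ has slope $\sigma_j=\sum_{k\ge j}\xi_k/c_k$. Each link therefore solves a continuous knapsack problem. It fills its segments $(m,j)$ in nondecreasing order of $\sigma_j/r_m$, with ties going to larger $j$, until its demand is met.

This order is the same for all links, so we sort the $O(MJ)$ pairs once. For a given link and a given prefix of the order, the rate delivered is found by one binary search for each $m$. A further binary search over the prefixes finds the optimum, in $\tilde O(M)$ operations per link.

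We then group the ratios $y_e/a_e$ according to the intervals between the $\theta_j$, and obtain all the $\phi_j(y)$ by cumulative sums. One evaluation of $D(\xi)$, with a minimizer $y$ and the vector $\phi(y)$, thus costs $\tilde O((N+J)M)$.

**Step 3. The test.** We use Vaidya's cutting-plane method [20]. Given a separation oracle for a convex subset of $[0,1]^J$ and a radius $\varrho$, it finds a point of the set or concludes that the set contains no ball of radius $\varrho$. It makes $O(J\log(J/\varrho))$ oracle calls, with $\tilde O(J^3)$ further operations per call.

Apply it to $\mathcal K=\{\xi\in\Xi:D(\xi)\ge1+\delta\}$ with $\varrho=\delta/(4J)$. Points outside $\Xi$ are separated directly. If $\xi\in\Xi\setminus\mathcal K$ has minimizer $y$, then the inequality $\xi'\cdot\phi(y)\ge1+\delta$ holds for all $\xi'\in\mathcal K$ and fails at $\xi$.

If a point is found, then $\eta>1$. So $\lambda\notin\mathcal R_J$, and $\rho(\lambda)>1$.

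Otherwise, $\eta<(1+\delta)^2$. Indeed, if $D(\xi^*)\ge(1+\delta)^2$, then concavity gives $(\xi^*+\delta\,\Xi)/(1+\delta)\subseteq\mathcal K$. This set contains a ball of radius $\varrho$, because $\Xi$ contains one of radius $1/(2J)$. Each $\phi_j$ is convex and vanishes at zero, so scaling a minimizer of $\max_j\phi_j$ shows that $\lambda/(1+\delta)^2\in\mathcal R_J$. Theorem 5 then gives $\rho(\lambda)\le(1+\delta)^3$.

The test costs $\tilde O(NMJ+MJ^2+J^4)$ operations.

**Step 4. Bisection.** Let $\rho_0=\max_lx_l/\mathbb E[R_l]$. No link can carry more than $\mathbb E[R_l]$, and choosing a link uniformly offers it $\mathbb E[R_l]/n$. Hence $\rho_0\le\rho(\lambda)\le n\rho_0$.

Given bounds $\rho^-\le\rho(\lambda)\le\rho^+$, apply the test to $\lambda/s$ with $s=\sqrt{\rho^-\rho^+}$. According to the answer, replace $\rho^-$ by $s$ or $\rho^+$ by $(1+\delta)^3s$. The new value of $\ln(\rho^+/\rho^-)$ is at most half the old value plus $3\delta$.

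After $O(\log(n/\delta))$ tests, this value is at most $7\delta=\epsilon/2\le\ln(1+\epsilon)$. We return $\hat\rho=\rho^+$. ∎
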